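# Communication needed for finding global and local equilibrium points of Nash–Cournot models involving concave cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Nash–Cournot models with an affine price in which $n$ of the $N$ firms have concave costs, the others have affine costs, and each cost is known only to its firm. We ask how many bits must be exchanged to find an $\epsilon$-equilibrium point, and whether a local equilibrium point is cheaper than a global one. We propose an algorithm that never branches: each iteration assigns at least a quarter of the remaining quantity for good. It finds a global $\epsilon$-equilibrium point with $O(n\Lambda^2+N\Lambda)$ bits, where $\Lambda$ is logarithmic in $1/\epsilon$ and in the size of the market, however complicated the costs are. Conversely, two concave firms force every deterministic method to use $\Omega(\log^2(1/\epsilon))$ bits, even for a local equilibrium point. Thus, for fixed $N$, both problems have communication complexity $\Theta(\log(1/\epsilon))$ if $n\le1$ and $\Theta(\log^2(1/\epsilon))$ if $n\ge2$. Deciding whether a given box contains an equilibrium point is much harder and takes $\Omega(\epsilon^{-1/2})$ bits.

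**Mathematics Subject Classification** 91B54 · 90C26 · 68Q11

## 1 Introduction

In the Nash–Cournot model, $N$ firms supply one commodity. Firm $i$ selects an output $x_i\in D_i=[l_i,u_i]\subset\mathbb R_+$ and earns

$$f_i(x)=\Big(\alpha-\beta\sum_{j=1}^N x_j\Big)x_i-h_i(x_i),\tag{1}$$

where $\alpha,\beta>0$ and the cost $h_i$ is continuous and nondecreasing. We assume that $h_1,\dots,h_n$ are concave and that $h_{n+1},\dots,h_N$ are affine. Put $D=D_1\times\dots\times D_N$, and write $x[y_i]$ for $x$ with its $i$th coordinate changed to $y_i$. A point $x\in D$ is a (global) equilibrium point if $f_i(x[y_i])\le f_i(x)$ for all $i$ and all $y_i\in D_i$. With concave costs the profits need not be concave, so a point may resist all small deviations and still fail to be an equilibrium point.

Muu, Nguyen and Quy [14] solved the model with piecewise linear concave costs by searching through boxes. Muu and Quy [15] treated general concave costs by means of convex envelopes, a gap function and rectangular bisection, with one algorithm for global equilibria and another for local ones. In their experiments the first handles up to $n=40$ and the second up to $n=200$. They also observe that the gap function splits into $N$ problems in one variable, each involving a single cost. A proposed point can therefore be checked without any firm disclosing its cost function.

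This raises a question that seems not to have been studied. *How much must the firms disclose for an equilibrium point to be found, and must they disclose more for a global one than for a local one?*

For two firms, bisection applied to the composed best replies gives a short conversation. For a general number of firms the known methods do not. Sending a piecewise linear $\epsilon$-approximation of a strongly concave cost requires of the order of $\epsilon^{-1/2}$ pieces. The existence proofs of Novshek [16] and Kukushkin [11] are constructive, but they sweep through the possible values of the total output, and on a grid they take a number of steps proportional to its size. The efficient algorithms of Todd [20] and of Hajiaghayi and Mahdavi [8] concern explicitly given convex costs.

Communication complexity was brought to equilibrium problems by Conitzer and Sandholm [5] and by Hart and Mansour [9]. Model (1) is a potential game [13], but this alone does not give a short conversation. Babichenko, Dobzinski and Nisan [1] showed that two-player potential games can require communication polynomial in the number of strategies.

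In this paper we find a global $\epsilon$-equilibrium point with a number of bits that is nearly linear in $N$ and quadratic in $\log(1/\epsilon)$. The bound does not depend on the costs. The main tool, Lemma 3, shows that one extra question to each firm is enough to assign a fixed fraction of the quantity irrevocably. We then prove that the square of the logarithm cannot be avoided, already for two concave firms and for local equilibria. For this we combine a known rank method with a family of concave costs whose kinks remove all unwanted equilibria.

Section 2 contains the definitions and a reduction to an allocation problem. Section 3 presents the algorithm and its analysis. The lower bound is proved in Section 4, and Section 5 treats the problem of testing a box.

## 2 A Gap Function and a Discrete Model

The gap function of [15] can be written as

$$g(x)=\sum_{i=1}^N\max_{y_i\in D_i}\big\{f_i(x[y_i])-f_i(x)\big\}.$$

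We call $x\in D$ an *$\epsilon$-equilibrium point* if $g(x)\le\epsilon$.

Local equilibria are defined in [15] by restricting the gap function to a subbox. For a quantitative statement the size of this box must be prescribed, since on a small enough box every point has a small gap. We call $x\in D$ an *$\epsilon$-local equilibrium point* if

$$\sum_{i=1}^N\ \max_{y_i\in D_i,\ |y_i-x_i|\le\sqrt\epsilon}\big\{f_i(x[y_i])-f_i(x)\big\}\le\epsilon .\tag{2}$$

Every $\epsilon$-equilibrium point satisfies (2). A radius larger than $\sqrt\epsilon$ gives a notion between the two, so all our bounds apply to it too.

The data $\alpha,\beta,D,n,\epsilon$ are public, while $h_i$ is known only to firm $i$. In a *protocol*, the firms and an auctioneer send bits one at a time. The bits sent so far determine who speaks next, what the auctioneer says, when the protocol stops and what it outputs. A bit sent by firm $i$ may depend on $h_i$ as well. Protocols are deterministic, and we count bits in the worst case. The private computations of a firm are not counted.

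In the lower bounds everybody may hear every bit. In our algorithm the firms talk only to the auctioneer, and a message is counted once for each recipient. We use the standard facts that a protocol with at most $C$ bits has at most $2^C$ transcripts, and that the cost profiles producing a given transcript form a product set.

Put $U=\sum_i(u_i-l_i)$, which we assume positive, and

$$\eta=\frac{\epsilon}{2N\alpha},\qquad M=\Big\lfloor\frac U\eta\Big\rfloor+1,\qquad \Lambda=\log_2\Big(2N+\frac{N\alpha U}{\epsilon}\Big).$$

For $i>n$, let $\mu_i$ be the slope of $h_i$. Round $\min\{\mu_i,\alpha\}$ up to a multiple $\tilde\mu_i$ of $\epsilon/(2U)$, and put $\tilde h_i(y)=\tilde\mu_iy$. For $i\le n$ put $\tilde h_i=h_i$.

For $\sigma\ge0$, let $R_i(\sigma)$ be the largest maximizer of $(\alpha-\beta\sigma-\beta y)y-\tilde h_i(y)$ over $D_i$. Adding the optimality inequalities at $\sigma$ and $\sigma'$ gives $(\sigma'-\sigma)(R_i(\sigma')-R_i(\sigma))\le0$. Hence

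$$r_i(k)=\Big\lfloor\frac1\eta\Big(R_i\Big(\sum_{j\ne i}l_j+\eta k\Big)-l_i\Big)\Big\rfloor,\qquad k=0,\dots,M,$$

is a nonincreasing function with nonnegative integer values, and $\sum_ir_i(0)<M$.

**Lemma 1.** *Suppose that the nonnegative integers $z_1,\dots,z_N$ satisfy*

$$z_i=r_i\Big(\sum_{j\ne i}z_j\Big),\qquad i=1,\dots,N.\tag{3}$$

*Then $x_i=l_i+\eta z_i$ defines an $\epsilon$-equilibrium point.*

*Proof.* Fix $i$, and let $\sigma=\sum_{j\ne i}x_j$ and $y=R_i(\sigma)$. By (3), $0\le y-x_i<\eta$. With the cost $\tilde h_i$, the largest gain of firm $i$ is

$$(y-x_i)\big(\alpha-\beta\sigma-\beta(y+x_i)\big)-\big(\tilde h_i(y)-\tilde h_i(x_i)\big)\le\alpha\eta=\frac{\epsilon}{2N}.$$

If $i>n$ and $\mu_i<\alpha$, returning to the true cost adds at most $\epsilon(u_i-l_i)/(2U)$ to this gain. If $i>n$ and $\mu_i\ge\alpha$, then $l_i$ is the best reply for both costs, so $x_i=l_i$ and the gain is zero. Summing over $i$ gives $g(x)\le\epsilon$. $\square$

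We now turn (3) into an allocation problem. An *allocation problem of size $s$* consists of real numbers $w_i(k)$, called *bids*, for players $i=0,\dots,N$ and $k=1,\dots,s$. No monotonicity in $k$ is assumed. An *allocation* is a vector $z\in\mathbb Z_+^{N+1}$ with $|z|:=\sum_iz_i=s$. It is *stable* if

$$w_i(z_i)\ge w_j(z_j+1)\qquad\text{whenever } i\ne j\text{ and }z_i\ge1 .\tag{4}$$

Thus no player's last unit is outbid by another player's next unit.

For $1\le k\le M$, let $\pi_i(k)$ be the number of $y\in\{0,\dots,M\}$ with $r_i(y)\ge k$. Since $r_i$ is nonincreasing,

$$r_i(y)\ge k\iff y<\pi_i(k).\tag{5}$$

Define an allocation problem of size $M$ by

$$w_0(k)=(N+1)(M-k+2),\qquad w_i(k)=(N+1)\big(k+\pi_i(k)\big)+i\quad(1\le i\le N).\tag{6}$$

Player $0$ holds the units that are not produced. Firm $i$ can compute its own bids. Different players never make equal bids, because $w_i(k)\equiv i \pmod{N+1}$.

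The next lemma is a discrete form of the potential built from inverse best replies, an idea due to Huang and to Dubey, Haimanko and Zapechelnyuk [6].

**Lemma 2.** *If $z$ is stable for the bids (6), then $(z_1,\dots,z_N)$ satisfies (3).*

*Proof.* Let $S=z_1+\dots+z_N=M-z_0$, and let $i\ge1$. If $z_i\ge1$, then $w_i(z_i)\ge w_0(z_0+1)=(N+1)(S+1)$. This gives $S-z_i<\pi_i(z_i)$, so by (5)

$$z_i\le r_i(S-z_i).$$

The last inequality also holds if $z_i=0$. Summing over $i$ gives $S<M$, that is, $z_0\ge1$.

Now (4) gives $w_i(z_i+1)\le w_0(z_0)=(N+1)(S+2)$, and therefore $\pi_i(z_i+1)\le S-z_i$. By (5), $r_i(S-z_i)\le z_i$. $\square$

## 3 An Algorithm for Global Equilibria

The algorithm builds a stable allocation by handing out units and never taking them back. We first explain when this can be done.

### 3.1 Safe Commitments

Consider an allocation problem of size $s$, and let $c\in\mathbb Z_+^{N+1}$ with $|c|\le s$. The *residual problem* has size $s-|c|$ and bids $w_i(c_i+k)$. We call $c$ *safe* if $c+z$ is stable whenever $z$ is stable for the residual problem.

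Two facts follow from the definition. If $c$ is safe and $c'$ is safe for the residual problem, then $c+c'$ is safe. A safe vector with $|c|=s$ is a stable allocation.

Let $s\ge1$ and $H=\lceil s/2\rceil$. For a real number $t$, define

$$d_j=\max\big(\{0\}\cup\{k:\ 1\le k\le H,\ w_j(k)\ge t\}\big),\qquad v_j=s+1-\sum_{i\ne j}d_i .\tag{7}$$

Only the first half of each player's bids enters into $d$. We say that player $j$ *objects* if there is a player $i\ne j$ such that

$$d_i\ge1\quad\text{and}\quad w_j(v_j)>w_i(d_i).\tag{8}$$

This notion is used only when $|d|\le s$. In that case $d_i\ge1$ implies $d_j<v_j\le s$, so $w_j(v_j)$ is defined. We write $e_j$ for the $j$th unit vector.

**Lemma 3.** *Suppose that $|d|\le s$.*

*(i) If no player objects, then $d$ is safe.*

*(ii) If player $j$ objects, then $v_j>H$ and $v_je_j$ is safe.*

*Proof.* We begin by describing how a vector $c$ can fail to be safe. In that case there is an allocation $z\ge c$ such that $z-c$ is stable for the residual problem, while

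$$w_{i_0}(z_{i_0})<w_{j_0}(z_{j_0}+1)$$

for some $i_0\ne j_0$ with $z_{i_0}\ge1$. Stability of $z-c$ forces $z_{i_0}=c_{i_0}$. Put $y=z+e_{j_0}$. Then

$$y\ge c,\qquad |y|=s+1,\qquad y_{i_0}=c_{i_0}\ge1,\qquad y_{j_0}>c_{j_0},$$

and

$$w_\nu(y_\nu)>w_{i_0}(c_{i_0})\quad\text{for every }\nu\text{ with }y_\nu>c_\nu.\tag{9}$$

For $\nu=j_0$, (9) is the assumed violation. For any other such $\nu$, stability of $z-c$ gives $w_\nu(z_\nu)\ge w_{j_0}(z_{j_0}+1)$, and (9) follows.

(i) Suppose that $c=d$ is not safe. We have $w_{i_0}(d_{i_0})\ge t$. By (9) and the maximality in (7), $y_\nu>d_\nu$ implies $y_\nu>H$. Since $2(H+1)>s+1$, this happens for at most one index, which must be $j_0$. Hence $y_\nu=d_\nu$ for all $\nu\ne j_0$, and $y_{j_0}=v_{j_0}$. By (9), player $j_0$ objects, contrary to the assumption.

(ii) Let $i$ be as in (8). Since $v_j>d_j$ and $w_j(v_j)>t$, the maximality of $d_j$ gives $v_j>H$.

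Suppose that $c=v_je_j$ is not safe. Then $i_0=j$, so

$$\sum_{\nu\ne j}y_\nu=s+1-v_j=\sum_{\nu\ne j}d_\nu ,\tag{10}$$

and this sum is at most $s-H\le H$. Thus, if $\nu\ne j$ and $y_\nu\ge1$, then $y_\nu\le H$, and (9) gives

$$w_\nu(y_\nu)>w_j(v_j)>w_i(d_i)\ge t .\tag{11}$$

It follows that $y_\nu\le d_\nu$ for every $\nu\ne j$. By (10), all these inequalities are equalities. In particular $y_i=d_i\ge1$, and (11) with $\nu=i$ reads $w_i(d_i)>w_i(d_i)$. This is a contradiction. $\square$

It remains to find a level $t$ for which $|d|$ is large but does not exceed $s$. Sampling sorted lists at regular intervals is enough. This is a familiar device in selection and convex resource allocation [7, 10].

**Lemma 4.** *Suppose that different players never make equal bids, and that the auctioneer knows the bids of all players other than $1,\dots,n$. After asking these $n$ players for at most $2(n+1)$ bids in total, the auctioneer can name a bid $t$ for which $s/4\le|d|\le s$.*

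*Proof.* For $1\le k\le H$ put

$$\bar w_j(k)=\max\{w_j(k'):\ k\le k'\le H\}.$$

This sequence is nonincreasing in $k$, and exactly $d_j$ of its terms are at least $t$. Form $n+1$ nonincreasing lists. For $1\le j\le n$, list $j$ is $\bar w_j$. List $0$ consists of the terms $\bar w_j(k)$ of all the other players, sorted with multiplicity. Then $|d|$ is the total number of entries that are at least $t$.

Let

$$\delta=\Big\lceil\frac{s}{4(n+1)}\Big\rceil,\qquad Q=\Big\lceil\frac s{4\delta}\Big\rceil\le n+1 .$$

In each list, mark the entries in positions $\delta,2\delta,\dots$. Every list has a marked entry, since $\delta\le H$. Let $t$ be the $Q$th largest marked entry, counted with multiplicity. The auctioneer finds it by merging the marked sublists, which requires reading at most $n+1+Q$ entries.

At least $Q\delta\ge s/4$ entries are at least $t$. At most $Q-1$ marked entries exceed $t$, so the number of all entries exceeding $t$ is at most

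$$(Q-1)\delta+(n+1)(\delta-1)<\frac s4+\frac s4\le H .$$

The entries equal to $t$ belong to a single player, so there are at most $H$ of them. Therefore $|d|\le 2H-1\le s$. $\square$

### 3.2 A Search-Check-Commit Algorithm

**Algorithm 1** (Search-Check-Commit for global equilibria).

*Initial step.* Each affine firm sends $\tilde\mu_i$ to the auctioneer, who can then compute its bids (6). Set $c=0$ and $s=M$.

*Iteration.* At the start of an iteration we have a safe vector $c$ and the size $s=M-|c|$ of its residual problem. Each concave firm $j$ knows $c_j$ and $s$. All bids below are those of the residual problem.

**Step 1** (Stopping criterion). If $s=0$, stop and output $x_i=l_i+\eta c_i$, $i=1,\dots,N$.

**Step 2** (Search). Find $t$ by Lemma 4 and send it to the concave firms. Each of them returns $d_j$ and, if $d_j\ge1$, the bid $w_j(d_j)$.

**Step 3** (Check). Send $v_j$ to each concave firm $j$. It returns $w_j(v_j)$ if $v_j\le s$. The auctioneer now knows which of the players $0,\dots,N$ object.

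**Step 4** (Commit). If nobody objects, replace $c$ by $c+d$. Otherwise take the first objecting player $j$ and replace $c$ by $c+v_je_j$. Put $s=M-|c|$, send $c_j$ and $s$ to each concave firm $j$, and go to Step 1.

**Theorem 1** (Convergence Theorem).

*(i) Algorithm 1 stops after at most $1+\log_{4/3}M$ commitments, and its output is an $\epsilon$-equilibrium point.*

*(ii) It uses $O(n\Lambda^2+N\Lambda)$ bits, with an absolute implied constant.*

*(iii) If $n\le1$, an $\epsilon$-equilibrium point can be found with $O(N\Lambda)$ bits.*

*Proof.* (i) By Lemmas 3 and 4, the vector added in Step 4 is safe for the residual problem and contains at least $s/4$ units. So $c$ remains safe, and the integer $s$ is multiplied by at most $3/4$. When $s=0$, the vector $c$ is a stable allocation for (6). The assertion follows from Lemmas 2 and 1.

(ii) Every bid, position and rounded slope can be written with $O(\Lambda)$ bits. The initial step sends at most $N$ such numbers. Each of the $O(\Lambda)$ iterations sends $O(n)$ of them.

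(iii) The case $n=0$ is covered by (ii). If $n=1$, the auctioneer forwards the rounded slopes to firm $1$. That firm runs the algorithm by itself and returns $c$. $\square$

**Remark 1.** Lemmas 2–4 use only that the $r_i$ are nonincreasing, nonnegative and integer valued, with $\sum_ir_i(0)<M$. Hence the system (3), whose solvability is the integer case of Kukushkin's theorem [11], can be solved exactly with $O(N\log^2(2NM))$ bits for any such privately known functions. This covers Cournot models in integer quantities with arbitrary costs and any price function under which the best replies are nonincreasing.

## 4 A Lower Bound for Local Equilibria

From now on we consider the market

$$N\ge2,\qquad \alpha\ge3,\qquad \beta=1,\qquad D_i=[0,1]\quad(i=1,\dots,N).\tag{12}$$

### 4.1 Finding a Descent

Let $m\ge1$ and $q\ge2$ be integers. One party holds $a\in\{1,\dots,q\}^m$ and another holds $b\in\{1,\dots,q\}^m$. Put $a_0=b_0=a_{m+1}=1$ and $b_{m+1}=2$. An index $j\in\{0,\dots,m\}$ is a *descent* if

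$$a_j\ge b_j\quad\text{and}\quad a_{j+1}<b_{j+1}.$$

A descent always exists. Brânzei and Nisan [2] used a related crossing problem in cake cutting.

The two lemmas of this subsection are not new in substance, and we include short proofs for completeness. Lemma 5 is the bound for reversible pebbling of a path [4, 12]. Lemma 6 is an instance of Razborov's rank method [17], as developed in [18, 19], applied to the induction principle [3].

For a finite set $T$ of positive integers, a *move* inserts or deletes an element $p$. The move is allowed if $p=1$ or $p-1\in T$. Call $T$ *$k$-reachable* if it can be obtained from the empty set by allowed moves through sets with at most $k$ elements.

**Lemma 5.** *Every element of a $k$-reachable set is at most $2^k-1$.*

*Proof.* The case $k=0$ is trivial. Let $k\ge1$, and let $p$ be the least element of a nonempty $k$-reachable set $T$. Moves are reversible, so $T$ can be emptied through sets with at most $k$ elements. Until $p$ is first deleted, the elements below $p$ evolve from the empty set by allowed moves and number at most $k-1$. At the moment of deletion they include $p-1$, unless $p=1$. By induction, $p\le2^{k-1}$.

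Consequently, a $k$-reachable set has at most $k-1$ elements above $2^{k-1}$. After subtracting $2^{k-1}$, these elements evolve by allowed moves, so they form a $(k-1)$-reachable set. By induction, every element is at most $2^{k-1}+2^{k-1}-1$. $\square$

**Lemma 6.** *Let $k\ge2$, $m=2^k$ and $q=m^2$. Every protocol that finds a descent uses at least $k^2$ bits.*

*Proof.* Let $G_j(a,b)=1$ if $a_j\ge b_j$, and $G_j(a,b)=0$ otherwise. For $T\subset\{1,\dots,m\}$ define a real matrix with rows $a$ and columns $b$ by

$$X_T(a,b)=\prod_{j\in\{1,\dots,m\}\setminus T}G_j(a,b).$$

It is a Kronecker product of $m-|T|$ invertible triangular matrices of order $q$ and $|T|$ all-one matrices. So its rank is $q^{m-|T|}$.

Let $\mathcal R$ consist of the images of the $k$-reachable sets under $p\mapsto m+1-p$. By Lemma 5, every $T\in\mathcal R$ is contained in $\{2,\dots,m\}$. In these coordinates, $j$ may be inserted or deleted if $j=m$ or $j+1\in T$. Put

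$$X=\sum_{T\in\mathcal R}(-1)^{|T|}X_T .$$

The term $T=\emptyset$ has rank $q^m$. By subadditivity of rank,

$$\operatorname{rank}X\ge q^m-\sum_{i\ge1}\binom mi q^{m-i}\ge q^m\Big(1-\sum_{i\ge1}m^{-i}\Big)\ge\frac{q^m}2 .$$

Consider the rectangle of inputs that produce a transcript with output $j$. On this rectangle, $G_j=1$ and $G_{j+1}=0$. If $j=0$, all terms of $X$ vanish there, because $1\notin T$.

Let $j\ge1$. If $j<m$, the terms with $j+1\notin T$ vanish on the rectangle. In each remaining set $T$, inserting or deleting $j$ is an allowed move, and it leads to another remaining set unless $j\notin T$ and $|T|=k$. Two sets related by this move have opposite signs, and their matrices agree on the rectangle, so their terms cancel. Only terms with $|T|=k$ survive. Hence the restriction of $X$ to the rectangle has rank at most

$$\binom mk q^{m-k}\le\frac{q^m}{2m^k}.$$

The rectangles partition the matrix $X$. By subadditivity again, there are at least $m^k=2^{k^2}$ of them. $\square$

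### 4.2 A Family of Concave Costs

For arbitrary $m\ge1$ and $q\ge2$, put

$$L=m+1,\qquad\gamma=\frac1{64q^2},\qquad\kappa=\frac{\gamma^2}{L}.$$

Let $A$ and $B$ be the functions on $[0,L]$ that are affine between consecutive integers and satisfy $A(j)=2a_j+1$ and $B(j)=2b_j$. Both are $2q$-Lipschitz. At an integer $j$, the difference $A-B$ is an odd integer of absolute value less than $2q$, and it is positive exactly when $a_j\ge b_j$.

Let $Z$ be the set of fractions in $[0,L]$ with denominator at most $4q$. It does not depend on $a$ or $b$, and it contains all zeros of $A-B$. Its points are at least $4\gamma$ apart. Define

$$\psi(\xi)=\begin{cases}\operatorname{sign}(\xi-\zeta)\,\big(\gamma-|\xi-\zeta|\big)&\text{if }|\xi-\zeta|\le\gamma\text{ for some }\zeta\in Z,\\[2pt]0&\text{otherwise.}\end{cases}$$

Then $|\psi|\le\gamma$, the slopes of $\psi$ are $0$ and $-1$, and all its jumps are upward. The function $E=A+\psi-B$ has the following two properties.

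**(E1)** *Let $j$ be an integer and $|\xi-j|\le1/(8q)$. Then $E(\xi)\ge\gamma$ if $a_j\ge b_j$, and $E(\xi)\le-\gamma$ otherwise.*

Indeed, at such a point $A-B$ has the same sign as at $j$ and has absolute value at least $1/2$.

**(E2)** *If $j\le\xi'<\xi''\le j+1$, $E(\xi')>-\gamma$ and $E(\xi'')<\gamma$, then $j$ is a descent.*

To see this, suppose that $j$ is not a descent. If $A-B$ has the same sign at $j$ and $j+1$, then either $E\ge\gamma$ or $E\le-\gamma$ on the whole interval, which is impossible. Otherwise $A-B$ increases with slope at least $2$ through a zero $\zeta\in Z$. For $0<\xi-\zeta\le\gamma$ we have $E(\xi)\ge2(\xi-\zeta)+\gamma-(\xi-\zeta)\ge\gamma$. For $\xi-\zeta>\gamma$ we have $E(\xi)\ge2\gamma-\gamma$. By symmetry, $E\le-\gamma$ to the left of $\zeta$. So $\xi'\ge\zeta\ge\xi''$, a contradiction.

Now define

$$\lambda_1(y)=\kappa\,(A+\psi)(Ly),\qquad\lambda_2(y)=\kappa\,B\big(L(1-y)\big),$$

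and take the costs

$$h_i(y)=\int_0^y\big(\alpha-1-\theta-\lambda_i(\theta)\big)\,d\theta\quad(i=1,2),\qquad h_i(y)=(\alpha+1)y\quad(i>2).\tag{13}$$

We have $0<\lambda_i\le3q\kappa<1$. The slopes of $\lambda_i$ have absolute value at most $(2q+1)\gamma^2<1$, and all jumps are upward. So the integrand in (13) is positive and strictly decreasing, and $h_1,h_2$ are increasing and strictly concave. The cost $h_1$ depends only on $a$, and $h_2$ depends only on $b$.

The jumps of $\psi$ are kinks of $h_1$. Their purpose is to prevent equilibria where $A-B$ passes from negative to positive values.

**Lemma 7.** *Let $0<\sqrt\epsilon\le\kappa\gamma/16$, and let $x$ be an $\epsilon$-local equilibrium point for the costs (13). Then $j<Lx_1<j+1$ for some descent $j$.*

*Proof.* Put $\rho=\sqrt\epsilon$ and $t=\sum_ix_i-1$. All terms in (2) are nonnegative. A firm $i>2$ has marginal profit at most $-1$, so its term is at least $\min\{x_i,\rho\}$. Therefore $\sum_{i>2}x_i\le\rho^2$.

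For $i=1,2$, formulas (1) and (13) give

$$f_i(x[y_i])-f_i(x)=\int_{x_i}^{y_i}\big(\lambda_i(\theta)-t\big)\,d\theta-\frac{(y_i-x_i)^2}2 .$$

Taking $y_i=x_i\pm\rho$ in (2), we obtain:

- if $x_i\le1-\rho$, there is $x_i^+\in(x_i,x_i+\rho)$ with $\lambda_i(x_i^+)\le t+2\rho$;
- if $x_i\ge\rho$, there is $x_i^-\in(x_i-\rho,x_i)$ with $\lambda_i(x_i^-)\ge t-2\rho$.

If $t<-2\rho$, then $x_1<1-\rho$ and $\lambda_1(x_1^+)<0$, which is false. If $t>3q\kappa+2\rho$, then $x_1+x_2>1$, so $x_i^-$ exists for some $i\le2$ and $\lambda_i(x_i^-)>3q\kappa$, which is false too. Hence

$$|x_1+x_2-1|\le3q\kappa+3\rho\le4q\kappa .$$

Suppose that $x_1\le1-5q\kappa$. Then $x_2\ge q\kappa\ge\rho$, so both $x_1^+$ and $x_2^-$ exist. They satisfy

$$\lambda_1(x_1^+)-\lambda_2(x_2^-)\le4\rho,\qquad|x_1^++x_2^--1|\le5q\kappa .$$

Since $B$ is $2q$-Lipschitz, it follows that

$$E(Lx_1^+)\le\frac{4\rho}\kappa+10q^2L\kappa\le\frac\gamma4+\frac{10\gamma}{64}<\gamma .\tag{14}$$

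In the same way, if $x_1\ge5q\kappa$, then $x_1^-$ and $x_2^+$ exist and

$$E(Lx_1^-)>-\gamma .\tag{15}$$

If $x_1<5q\kappa$, then (14) holds and $Lx_1^+\le6qL\kappa\le1/(8q)$. This contradicts (E1) at $j=0$. Likewise, $x_1>1-5q\kappa$ contradicts (15) and (E1) at $j=L$. So both (14) and (15) hold.

The interval $[Lx_1^-,Lx_1^+]$ has length at most $2L\rho\le1/(8q)$. By (E1), (14) and (15), it contains no integer. Thus it lies in some interval $(j,j+1)$, and $j$ is a descent by (E2). $\square$

**Theorem 2.** *In the market (12), let $n\ge2$, let $k\ge2$ be an integer, and let $0<\epsilon\le2^{-26k-46}$. Every protocol that finds an $\epsilon$-local equilibrium point uses at least $k^2$ bits.*

*Proof.* Take $m=2^k$ and $q=m^2$. Then

$$\frac{\kappa\gamma}{16}=\frac{\gamma^3}{16L}\ge2^{-13k-23}\ge\sqrt\epsilon .$$

Two parties holding $a$ and $b$ can run the protocol for the costs (13), since the costs of the firms $i>2$ are known to both. By Lemma 7, the integer $\lfloor Lx_1\rfloor$ computed from the output is a descent. Lemma 6 completes the proof. $\square$

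We can now answer the question raised in the introduction.

**Theorem 3.** *Fix $N$, $n$ and $\alpha$ in the market (12). As $\epsilon\to0$, the least number of bits with which a protocol can find an $\epsilon$-equilibrium point is*

$$\Theta\big(\log(1/\epsilon)\big)\quad\text{if } n\le1,\qquad\qquad\Theta\big(\log^2(1/\epsilon)\big)\quad\text{if } 2\le n\le N .$$

*The same is true for $\epsilon$-local equilibrium points.*

*Proof.* It suffices to prove the upper bounds for global equilibria and the lower bounds for local ones. Theorems 1 and 2 give all of them except the lower bound for $n\le1$.

For that case, let $\rho=\sqrt\epsilon<1$. Take $h_1(y)=(\alpha-2p)y$ with $p\in[0,1]$, and $h_i(y)=(\alpha+1)y$ for $i>1$. As in Lemma 7, an $\epsilon$-local equilibrium point has $\sigma=\sum_{i>1}x_i\le\rho^2$. The profit of firm $1$ is $(2p-\sigma)y-y^2$, and its maximizer $p'$ on $[0,1]$ is within $\rho^2$ of $p$.

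If $|x_1-p'|>\rho$, a step of length $\rho$ towards $p'$ gains more than $\rho^2$. So $|x_1-p|\le2\rho$. A protocol therefore needs at least $1/(4\rho)$ different outputs, and hence at least $\frac12\log_2(1/\epsilon)-2$ bits. $\square$

## 5 The Cost of Deleting a Box

Muu and Quy [15] propose to delete the boxes that contain no equilibrium point, and give a sufficient condition for this. Algorithm 1 proceeds differently. It may discard many equilibrium points, and only makes sure that one approximate equilibrium point remains. The next result shows that a complete deletion test would cost exponentially more than the whole algorithm.

**Proposition 1.** *In the market (12), let $n\ge2$ and suppose that $m=\lfloor2^{-28}\epsilon^{-1/2}\rfloor-1\ge1$. Put $I=\{x\in D:\ x_1\le m/(m+1)\}$. Suppose that a protocol answers "yes" whenever $I$ contains an equilibrium point, and "no" whenever $I$ contains no $\epsilon$-local equilibrium point. Then it uses at least $m$ bits.*

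*Proof.* Use the costs (13) with $q=2$. Then $\kappa\gamma/16=2^{-28}/L\ge\sqrt\epsilon$. If $a_j\ge b_j$ for all $j=1,\dots,m$, the only descent is $m$. By Lemma 7, the answer must be "no".

Suppose instead that $a_j<b_j$ for some $j\in\{1,\dots,m\}$. Let the firms $i>2$ produce $0$, which is always their best reply. Put $p=j/L$.

Against the output $p$, firm $2$ has marginal profit $1-p-y+\lambda_2(y)$ at output $y$. This is positive for $y\le1-p$ and negative for $y>1-p+3q\kappa$, and we have $3q\kappa<p$. So its best reply is interior. The number $t=p+R_2(p)-1$ therefore satisfies $0<t\le3q\kappa$ and

$$t=\kappa B(j-Lt)\ge\kappa\big(B(j)-6q^2L\kappa\big)\ge\kappa\big(B(j)-\gamma\big).$$

Against $R_2(p)$, the marginal profit of firm $1$ at an output $y\ge p$, wherever it exists, is

$$\lambda_1(y)-t-(y-p)\le\kappa\big(A(j)-B(j)+2\gamma\big)-(1-2qL\kappa)(y-p)<0 .$$

Hence $R_1(R_2(p))\le p$. The nondecreasing map $R_1\circ R_2$ thus sends $[0,p]$ into itself, and by Tarski's theorem it has a fixed point there. This gives an equilibrium point in $I$, so the answer must be "yes".

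The protocol therefore computes the entry $X_\emptyset(a,b)=\prod_{j=1}^mG_j(a,b)$. This matrix has rank $2^m$ and is constant on the rectangle of each transcript. So there are at least $2^m$ transcripts. $\square$

## 6 Conclusion

For a fixed number of firms, we have determined the deterministic communication complexity of Nash–Cournot models with concave costs up to a constant factor. The second concave firm adds one logarithmic factor, and further concave firms add no more. Global and local equilibrium points require communication of the same order, and a global one can be reached without branching.

The bounds count communication only. In the search step a firm maximizes its own bids over an interval, and the time this takes depends on how its cost is given.

Two questions remain open. We have not shown that the factor $n$ in the term $n\Lambda^2$ is necessary. Also, the proof of Theorem 2 uses kinks in one cost, and we do not know whether the bound persists when every profit is concave in the firm's own output.
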